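\documentclass[10pt]{article}

\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amsthm, amssymb, mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[a4paper]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\renewcommand\epsilon{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\ens}[1]{\left\{#1\right\}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\Topt}{T_{\mathrm{opt}}}
\newcommand{\Tunif}{T_{\mathrm{unif}}}
\newcommand{\vmin}{v_{\min}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Ran}{Ran}

\title{The sharp uniform time for the null controllability of linear Boltzmann equations from a part of the boundary of a convex domain}
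\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the linear Boltzmann equation in a bounded convex domain of any dimension, with a continuum of velocities that point in all directions and are bounded and bounded away from zero. The inflow is controlled on a closed part of the boundary and is zero elsewhere, and scattering is confined to a given open set. We introduce a geometric time, possibly infinite, and show that it is sharp: null controllability holds in every larger time for all bounded time-independent scattering kernels, and it fails in every smaller time for a Baire generic kernel. This time is infinite if the scattering region meets the convex hull of the uncontrolled boundary, and finite if it lies at positive distance from this hull. The proof combines a support theorem for the light ray transform with velocity averaging and compactness--uniqueness.
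\end{abstract}

\noindent\textbf{Keywords.} Linear Boltzmann equation; null controllability; minimal control time; support theorem.

\vspace{0.2cm}
\noindent\textbf{AMS Subject Classifications.} 35Q49, 93B05, 35L04, 44A12

\section{Introduction and main results}

\subsection{Problem description}

This article deals with the time needed to empty a scattering medium when particles can be injected through only a part of its boundary. The model is the linear Boltzmann equation of neutron transport and radiative transfer:
\begin{equation}\label{syst}
\begin{dcases}
\partial_t y+v\cdot\nabla_x y+\sigma(x,v)y=\int_V k(x,v,v')\,y(t,x,v')\,d\mu(v') & \text{in } (0,+\infty)\times\Omega\times V,\\
y(t,x,v)=\mathbf{1}_\Gamma(x)\,u(t,x,v) & \text{on } (0,+\infty)\times\Sigma_-,\\
y(0,x,v)=y^0(x,v) & \text{in } \Omega\times V.
\end{dcases}
\end{equation}
The following assumptions are in force throughout.

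The set $\Omega\subset\R^d$ ($d\geq1$) is nonempty, open, bounded and convex, with outer normal $\nu$. The velocity set $V\subset\R^d\setminus\ens{0}$ is compact and is the support of a Borel probability measure $\mu$. We assume that
\begin{gather}
\mu(\Pi)=0 \quad\text{for every affine hyperplane } \Pi\subset\R^d, \label{hyp plane}\\
\text{every nonzero vector of } \R^d \text{ is a positive multiple of an element of } V. \label{hyp dir}
\end{gather}
Examples are a spherical shell and, for $d\geq2$, the sphere $\Sph^{d-1}$ or a finite union of spheres centered at $0$, with their natural measures. By \eqref{hyp plane}, $\mu$ has no atoms and $V$ has no isolated points. We set $\vmin=\min_{v\in V}|v|$. The incoming boundary
$$\Sigma_-=\ens{(x,v)\in\partial\Omega\times V \;\middle|\; v\cdot\nu(x)<0}$$
carries the measure $|v\cdot\nu|\,dS\,d\mu$.

The control $u$ acts on a closed set $\Gamma\subset\partial\Omega$, and nothing enters through $\Gamma_0=\partial\Omega\setminus\Gamma$. The coefficients are real. The absorption is $\sigma\in L^\infty(\Omega\times V)$. Scattering takes place in a nonempty open set $\omega\subset\Omega$: the kernel $k$ belongs to $L^\infty(\omega\times V\times V)$ and is extended by zero for $x\notin\omega$. The right-hand side of the equation is denoted by $Ky$.

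Let $H=L^2(\Omega\times V)$. For $y^0\in H$ and $u\in L^2_{\mathrm{loc}}([0,+\infty);L^2(\Sigma_-))$, the system \eqref{syst} has a unique solution $y\in C^0([0,+\infty);H)$ (see \cite[Chapter XXI]{DL93} and Section \ref{sect caract}). No sign condition is imposed on $u$ or $y$. We allow them to be complex valued, which does not affect controllability.

\begin{definition}
The system \eqref{syst} is \textbf{null controllable in time $T>0$} if every $y^0\in H$ can be steered to zero in time $T$, meaning that $y(T)=0$ for some control $u$. The \textbf{minimal control time} is the infimum of such $T$, with the convention $\inf\emptyset=+\infty$.
\end{definition}

We shall use the travel times
$$\tau_\pm(x,v)=\max\ens{r\geq0 \;\middle|\; x\pm rv\in\overline\Omega},$$
which are continuous on $\Omega\times V$ by convexity. The particles that come from the uncontrolled boundary form the open set
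$$\U=\ens{(x,v)\in\Omega\times V \;\middle|\; x-\tau_-(x,v)v\in\Gamma_0}.$$
Finally, we set
$$\Topt=\sup_{\Omega\times V}\tau_-,\qquad C=\text{closed convex hull of }\Gamma_0.$$
For $V=\Sph^{d-1}$, we have $\Topt=\diam\Omega$.

\begin{remark}
If $k=0$, the choice $u=0$ empties the domain in time $\Topt$, whatever $\Gamma$ is. One cannot pass from this to $k\neq0$ by perturbation. The system is never exactly controllable when $\Gamma_0\neq\emptyset$ (Lemma \ref{lem Topt}), and null controllability alone is not stable under small perturbations \cite{DR77}.
\end{remark}

\subsection{Literature}

In dimension one, and with finitely many velocities, \eqref{syst} becomes a first-order hyperbolic system. The search for the minimal control time of such systems goes back to Russell \cite{Rus78}. It was taken up again by Coron and Nguyen \cite{CN19,CN21} and by Hu and Olive \cite{HO21,HO22,HO25}; the survey \cite{HO26} gives a recent account.

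Our starting point is \cite{HO21}. It treats two speeds $\lambda_1<0<\lambda_2$ on $(0,1)$, with a control at $x=1$ and zero inflow at $x=0$. For constant speeds, the minimal control time found there is
\begin{equation}\label{HO formula}
\max\ens{\frac1{-\lambda_1},\ \frac1{\lambda_2},\ (1-\ell)\left(\frac1{-\lambda_1}+\frac1{\lambda_2}\right)},
\end{equation}
where $\ell$ is the left end of the support of the coefficient that feeds the uncontrolled component from the controlled one. Thus, next to a boundary with zero inflow, the position of a lower order term decides the control time. The proof uses backstepping and the Titchmarsh convolution theorem \cite{Tit26}, and it depends on the order of the real line. The extreme values of the minimal control time over all internal couplings were then determined for general one-dimensional systems in \cite{HO22}.

In higher dimension, exact controllability of the transport equation with scattering was proved by Klibanov and Yamamoto \cite{KY07} with Carleman estimates, and by Acosta \cite{Aco13} with time reversal. In both works the control acts on the whole incoming boundary. Bal and Jollivet \cite{BJ23} studied boundary control for the stationary equation and showed that unique continuation may fail for it. Geometric conditions on the scattering region also govern the trend to equilibrium, see \cite{HKL15}.

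We are not aware of an earlier work that gives either a geometric condition or a sharp time for the null controllability of \eqref{syst} from a part of the boundary when $d\geq2$. We obtain both, for the class of all bounded kernels supported in $\omega$.

\subsection{Main results and comments}

For a function $\psi:\omega\to[0,+\infty]$ and $(x,v)\in\omega\times V$, we set
\begin{align*}
\psi^+(x,v)&=\max\Big\{\tau_+(x,v),\ \sup_{r>0,\ x+rv\in\omega}\big(\psi(x+rv)+r\big)\Big\},\\
\psi^-(x,v)&=
\begin{dcases}
+\infty & \text{if } (x,v)\in\U,\\
\sup_{r>0,\ x-rv\in\omega}\big(\psi(x-rv)-r\big) & \text{otherwise.}
\end{dcases}
\end{align*}

\begin{definition}\label{def L}
The function $\psi$ is \textbf{admissible} if, for every $(x,v)\in\omega\times V$,
\begin{equation}\label{adm}
\psi(x)\geq\min\ens{\psi^-(x,v),\,\psi^+(x,v)}.
\end{equation}
The \textbf{clearing time} $L$ is the smallest admissible function, and the \textbf{uniform time} is
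\begin{equation}\label{def Tunif}
\Tunif=\max\Big\{\Topt,\ \sup_{(x,v)\in\omega\times V}\big(\tau_-(x,v)+L(x)\big)\Big\}\in(0,+\infty].
\end{equation}
\end{definition}

The function $L$ exists, because the constant $+\infty$ is admissible and so is any pointwise infimum of admissible functions. Since $\psi\mapsto\psi^\pm$ is monotone and commutes with increasing limits, $L$ is also the limit of the iteration
$$L_0=0,\qquad L_{j+1}(x)=\max\Big\{L_j(x),\ \sup_{v\in V}\min\ens{L_j^-(x,v),L_j^+(x,v)}\Big\}.$$
It depends only on $\Omega,\Gamma,\omega$ and $V$. One should think of $L(x)$ as the time during which the point $x$ has to be kept empty before the final time. The notations $\Topt$ and $\Tunif$ follow \cite{HO21}.

Our main result is the following.

\begin{theorem}\label{main thm}
Let $\sigma\in L^\infty(\Omega\times V)$.
\begin{enumerate}[(i)]
\item\label{item NC}
Let $\mathcal K$ be $L^\infty(\omega\times V\times V)$, or any closed subspace of it containing $C^0_c(\omega\times V\times V)$. For every $k$ in a dense $G_\delta$ subset of $\mathcal K$, the system \eqref{syst} is not null controllable in any time $T<\Tunif$.
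\item\label{item SC}
For every $k\in L^\infty(\omega\times V\times V)$, the system \eqref{syst} is null controllable in every time $T>\Tunif$.
\end{enumerate}
\end{theorem}

Thus $\Tunif$ is both the largest and the generic value of the minimal control time. The smallest value is $\Topt$ (Lemma \ref{lem Topt}). The second result says that the finiteness of $\Tunif$ is governed by the convex hull of the uncontrolled boundary.

\begin{theorem}\label{thm hull}
Assume that $\Gamma_0\neq\emptyset$.
\begin{enumerate}[(i)]
\item\label{item inf}
If $\omega\cap C\neq\emptyset$, then $\Tunif=+\infty$.
\item\label{item fin}
If $\delta=\dist(\omega,C)>0$ and $\Omega$ is contained in a ball of radius $R$, then
$$\Tunif\leq\frac{2R}{\vmin}\left(1+2\log\frac{2R}{\delta}\right).$$
\end{enumerate}
\end{theorem}

If $\Gamma_0=\emptyset$, then $L=0$ and $\Tunif=\Topt$. The next examples are checked in Section \ref{sect examples}.

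\begin{example}\label{examples}
~
\begin{enumerate}[(E1)]
\item\label{ex 1}
Let $\Omega=(0,1)$, $\Gamma=\ens{1}$ and $\ell=\inf\omega$. Let $\lambda_1<0<\lambda_2$ be the elements of $V$ closest to zero on each side. Then $L(x)=(1-x)/\lambda_2$, and $\Tunif$ is exactly the time \eqref{HO formula}.

\item\label{ex 2}
Let $\Omega$ be the unit ball of $\R^d$ with $d\geq2$, $V=\Sph^{d-1}$, $\Gamma=\partial\Omega\cap\ens{x_d\geq0}$ and $\omega=\Omega\cap\ens{x_d>\delta}$. Then $\Tunif\geq\log_4(1/\delta)-2$ for $0<\delta<1/2$, and $\Tunif=+\infty$ for $\delta=0$. So the logarithmic growth in Theorem \ref{thm hull} cannot be improved. Comparing with \ref{ex 1} for $\ell=0$, we also see that $\Tunif$ may be finite or infinite when $\omega$ is disjoint from $C$ but at distance zero from it.

\item\label{ex 3}
Let $d=2$, $V=\Sph^1$, $\Gamma_0\neq\emptyset$ and $\omega=B(x_0,\epsilon)$ with $x_0\in\Omega\setminus C$. Then
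$$\lim_{\epsilon\to0}\Tunif=\max\ens{\diam\Omega,\ \max_{p\in\partial\Omega}|x_0-p|+\max_{p\in C}\tau_+\left(x_0,\frac{x_0-p}{|x_0-p|}\right)}.$$
\end{enumerate}
\end{example}

\begin{remark}
The last term of \eqref{HO formula} is the duration of a path that travels to $\ell$ and leaves along an uncontrolled characteristic. One might therefore expect $\Tunif$ to be the longest duration of a broken line with vertices in $\omega$ whose legs, except the first, are uncontrolled. This is false for $d=2$. In \ref{ex 3}, that rule would give a supremum over $p\in\Gamma_0$ in place of $p\in C$. The two answers differ when $\Omega$ is the unit disc, $x_0=(-1/2,0)$, and $\Gamma_0$ consists of two short arcs on either side of $(-1,0)$, at a small positive distance from this point. The extra obstruction, encoded in $\psi^-$, is that a controlled characteristic carries only one degree of freedom. If the solution must vanish at two of its points, the source between them is constrained.
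\end{remark}

\begin{remark}
The negative result is not caused by kernels that are large or change sign. The kernels that are bounded below on $\omega\times V\times V$ by a positive constant form an open set, so the generic set in $L^\infty$ contains arbitrarily small positive kernels. For instance, let $\Omega$ be strictly convex, $d\geq2$ and $\omega=\Omega$. If any nonempty open piece of $\partial\Omega$, however small, is left without control, then a generic small positive kernel prevents null controllability in every time. For constant $\sigma$ and a given $T<\Tunif$, Theorem \ref{thm can} also provides a nonnegative $C^\infty$ kernel for which null controllability in time $T$ fails.
\end{remark}

\begin{remark}
Theorem \ref{main thm} does not cover the time $T=\Tunif$, and it does not compute the minimal control time of a kernel outside the generic set. It does not contain the theorem of \cite{HO21} either, since \eqref{hyp plane} excludes discrete velocities.
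\end{remark}

Section \ref{sect prelim} removes the absorption and collects the tools. In Section \ref{sect can}, we build kernels that force every solution reaching zero to vanish on a large region of space-time. Theorem \ref{thm hull} is proved in Section \ref{sect geom} and Theorem \ref{main thm} in Section \ref{sect proof main}. Section \ref{sect ext} lists some open questions.

\section{Reduction and preliminary results}\label{sect prelim}

\subsection{The characteristics}\label{sect caract}

A \emph{ray} with velocity $v\in V$ is a nonempty intersection of a line $r\mapsto(t+r,x+rv)$ with the convex set $(0,+\infty)\times\Omega$. Almost every ray starts either at a point $(0,x)$ with $x\in\Omega$, or at a point $(t,p)$ with $t>0$ and $(p,v)\in\Sigma_-$. For $f\geq0$, we have
\begin{equation}\label{fubini}
\int_0^{+\infty}\!\!\int_{\Omega\times V}f
=\int_{\Omega\times V}\int_0^{\tau_+(x,v)}f(r,x+rv,v)\,dr
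+\int_0^{+\infty}\!\!\int_{\Sigma_-}\int_0^{\tau_+(p,v)}f(t+r,p+rv,v)\,dr\,dt.
\end{equation}
Let $Q_T=(0,T)\times\Omega\times V$ and $U_T=L^2(0,T;L^2(\Sigma_-))$. Given a source $h$, the solution to
\begin{equation}\label{free}
\partial_ty+v\cdot\nabla_xy=h,\qquad y|_{\Sigma_-}=\mathbf 1_\Gamma u,\qquad y(0)=y^0,
\end{equation}
is obtained on almost every ray by adding the primitive of $h$ to the value prescribed at the starting point. By \eqref{fubini}, the map $(y^0,u,h)\mapsto y$ is bounded from $H\times U_T\times L^2(Q_T)$ to $C^0([0,T];H)$. The solution to \eqref{syst} is the one for which $h=Ky-\sigma y$. By Gronwall's lemma, its norm in $C^0([0,T];H)$ is at most $c(\norm{y^0}+\norm{u})$, where $c$ depends only on $T$, $\norm{\sigma}_\infty$ and $\norm{k}_\infty$. This remains true for complex kernels.

The absorption is removed in the same way as the diagonal terms of a hyperbolic system. Put
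\begin{equation}\label{gauge}
E(x,v)=\exp\left(\int_0^{\tau_-(x,v)}\sigma(x-rv,v)\,dr\right),\qquad
\tilde k(x,v,v')=\frac{E(x,v)}{E(x,v')}\,k(x,v,v').
\end{equation}
The functions $E$ and $1/E$ are bounded, and $Ey$ solves \eqref{syst} with coefficients $(0,\tilde k)$, initial data $Ey^0$ and the same control. The two systems are therefore null controllable in the same times. \emph{From now on, $\sigma=0$ unless stated otherwise.}

\subsection{Compactness of the scattering term}

The next lemma is a form of velocity averaging \cite{GLPS88}. To handle kernels that are only bounded, we use the Dodds--Fremlin--Pitt theorem \cite{DF79,Pit79}: if $F$ and $G$ are bounded linear operators on an $L^2$ space, $G$ is compact, and $|Fg|\leq G|g|$ a.e. for every $g$, then $F$ is compact.

\begin{lemma}\label{lem compact}
The map $(y^0,u,h)\mapsto Ky$, where $y$ solves \eqref{free}, is compact from $H\times U_T\times L^2(Q_T)$ to $L^2(Q_T)$.
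\end{lemma}

\begin{proof}
For $g\in L^2(\R^{1+d}\times V)$, let
$$(Ig)(t,x,v)=\int_0^{T+1}g(t-r,x-rv,v)\,dr,\qquad Mg=\int_VIg\,d\mu.$$
On $Q_T$ we have $y=Ig$ for the following $g$. It equals $h$ in $Q_T$. On the backward extension, for one unit of time, of each ray starting before time $T$, it equals the value prescribed at the starting point. It is zero elsewhere. Then $\norm{g}^2=\norm{h}^2+\norm{y^0}^2+\norm{\mathbf 1_\Gamma u}^2$. Since $|KIg|\leq\norm{k}_\infty M|g|$ for every $g$, it suffices to show that $M$ is compact with values in $L^2((0,T)\times\Omega)$.

Let $m(s)=\int_0^{T+1}e^{-irs}\,dr$. Taking the Fourier transform in $(t,x)$ gives
$$|\widehat{Mg}(\zeta)|^2\leq\left(\int_V|m(\zeta\cdot(1,v))|^2\,d\mu(v)\right)\int_V|\hat g(\zeta,v)|^2\,d\mu(v).$$
If $|\zeta_n|\to+\infty$ and $\zeta_n/|\zeta_n|$ converges, then $|\zeta_n\cdot(1,v)|\to+\infty$ for a.e. $v$, by \eqref{hyp plane}. By dominated convergence, the first factor thus tends to zero as $|\zeta|\to+\infty$. Hence $M$ is the norm limit of its truncations to bounded frequencies. These map $L^2$ to $H^1(\R^{1+d})$, and Rellich's theorem concludes the proof.
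\end{proof}

As in \cite[Lemma 3.3]{HO21}, compactness yields a lower bound that holds for all kernels.

\begin{lemma}\label{lem Topt}
The system \eqref{syst} is not null controllable in any time $T<\Topt$. If $\Gamma_0\neq\emptyset$, there is no time in which every state of $H$ can be reached from zero.
\end{lemma}

\begin{proof}
If the system is null controllable in time $T$, the control can be chosen as a bounded linear function of $y^0$ \cite{Dou66}. Then $y^0\mapsto Ky$ is compact by Lemma \ref{lem compact}. If $T<\Topt$, the open set $O=\ens{\tau_->T}\subset\Omega\times V$ is nonempty, and on it
$$y^0(x-Tv,v)=-\int_0^T(Ky)(T-r,x-rv,v)\,dr.$$
As operators from $H$ to $L^2(O)$, the left side is onto and the right side is compact, a contradiction. Similarly, if $y^0=0$, the restriction of $y(T)$ to $\U$ is an integral of $Ky$ along rays. It is a compact function of $u$ and cannot fill $L^2(\U)$.
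\end{proof}

\subsection{Admissible functions in space-time}

For $T>0$ and $\psi:\omega\to[0,+\infty]$, let
$$D_T(\psi)=\big((T,+\infty)\times\Omega\big)\cup\ens{(t,x)\in\R\times\omega \;\middle|\; t+\psi(x)>T}.$$

\begin{definition}
A set $D\subset\R\times\Omega$ is \textbf{saturated for $v\in V$} if it contains every $(t,x)\in\R\times\omega$ that satisfies both of the following conditions:
\begin{enumerate}[(S1)]
\item\label{S1} $(t+r_+,x+r_+v)\in D$ for some $r_+>0$;
\item\label{S2} either $(x,v)\in\U$, or $(t-r_-,x-r_-v)\in D$ for some $r_->0$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem sat}
Let $T>0$.
\begin{enumerate}[(i)]
\item Given $v\in V$, the inequality \eqref{adm} holds for every $x\in\omega$ if, and only if, $D_T(\psi)$ is saturated for $v$.
\item The set $D_T(L)$ is open.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first item, only the points with $t\leq T$ matter. For them and for $D=D_T(\psi)$, \ref{S1} means $T-t<\psi^+(x,v)$, \ref{S2} means $T-t<\psi^-(x,v)$, and $(t,x)\in D$ means $T-t<\psi(x)$. As $\psi\geq0$, the equivalence follows.

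For the second item, let $L_*\leq L$ be the lower semicontinuous envelope of $L$. Given $(x,v)\in\omega\times V$, choose $x_n\to x$ with $L(x_n)\to L_*(x)$. Since $\omega$ and $\U$ are open and $\tau_+$ is continuous, we have $\liminf_nL^\pm(x_n,v)\geq(L_*)^\pm(x,v)$. So $L_*$ is admissible, and $L=L_*$ by minimality.
\end{proof}

\section{Study of a canonical family of kernels}\label{sect can}

This section contains the core of the necessary condition.

\begin{theorem}\label{thm can}
Let $\sigma$ be constant and $0<T<\Tunif$. There is a nonnegative $k_*\in C^\infty(\R^{3d})$, vanishing for $x\notin\omega$, with the following property. For every real $\epsilon\neq0$, the state $y^0=1$ of the system \eqref{syst} with kernel $\epsilon k_*$ cannot be steered to zero in time $T$.
\end{theorem}

\subsection{A support theorem}

The next lemma plays the role that the Titchmarsh theorem has in \cite{HO21}. Its proof adapts the moment argument for the local support theorem of the Radon transform \cite{Str82}. See \cite{Ste17} for support theorems for the light ray transform with open sets of rays. Here any infinite set of velocities is enough.

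\begin{lemma}\label{lem support}
Let $B\subset\R^d$ be an open ball of radius $\rho$, and let $h\in L^1(\R^{1+d})$ have compact support and vanish outside $\R\times B$. Let $t_0\in\R$. Assume that, for infinitely many $v\in V$,
\begin{equation}\label{ray zero}
\int_\R h(t+r,x+rv)\,dr=0\quad\text{for a.e. }(t,x)\in(t_0,+\infty)\times B.
\end{equation}
Then $h=0$ a.e. in $(t_0+4\rho/\vmin,+\infty)\times B$.
\end{lemma}

\begin{proof}
We may assume that $B$ is centered at $0$. Let $\kappa=2\rho/\vmin$, so that $|\eta\cdot x|<\kappa$ for $x\in B$ and $|\eta|<2/\vmin$. For $\chi\in C^\infty(\R)$ vanishing on $(-\infty,t_0+\kappa]$, consider the smooth function
$$J(\eta)=\iint h(t,x)\,\chi(t-\eta\cdot x)\,dx\,dt,\qquad |\eta|<2/\vmin.$$
Suppose that $\eta\cdot v=1$ for some $v$ satisfying \eqref{ray zero}. Then $\chi(t-\eta\cdot x)$ is constant on each line with velocity $v$. If this constant is not zero, the line can meet $\R\times B$ only at times $t>t_0$. Hence $J(\eta)=0$ by Fubini's theorem.

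Choose velocities $v_n$ satisfying \eqref{ray zero} with $v_n\to\bar v\in V$ and $v_n\neq\bar v$. The hyperplanes $\ens{\eta\cdot v_n=1}$ all differ from $\ens{\eta\cdot\bar v=1}$. So there is $\bar\eta$ with
$$|\bar\eta|<2/\vmin,\qquad \bar\eta\cdot\bar v=1,\qquad \bar\eta\cdot v_n\neq1\ \text{ for all } n.$$
If $\xi\cdot\bar v\neq0$, the function $s\mapsto J(\bar\eta+s\xi)$ vanishes, for large $n$, at $s_n=(1-\bar\eta\cdot v_n)/(\xi\cdot v_n)$. These points are nonzero and tend to $0$, so all its derivatives vanish at $0$. Such directions $\xi$ are dense, and therefore $\partial^\alpha J(\bar\eta)=0$ for every multi-index $\alpha$. This reads
$$\iint h(s+\bar\eta\cdot x,x)\,x^\alpha\,\chi^{(|\alpha|)}(s)\,dx\,ds=0.$$
Since $\chi$ need not have compact support, $\chi^{(|\alpha|)}$ can be any element of $C_c^\infty(t_0+\kappa,+\infty)$. By density of polynomials, $h(t,x)=0$ a.e. where $t-\bar\eta\cdot x>t_0+\kappa$. This region contains $(t_0+2\kappa,+\infty)\times B$.
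\end{proof}

\subsection{Proof of Theorem \ref{thm can}}

Replacing $y$ by $e^{\sigma t}y$, which leaves the kernel unchanged, we may assume that $\sigma=0$.

We attach a kernel $k_P$ to each nonempty finite set $P\subset V$. Let $\mathcal B$ be the family of open balls with rational center and radius whose closure lies in $\omega$. Let $\mathcal E$ be a countable family of nonnegative functions of $C_c^\infty(\R^d)$ that contains $0$ and spans a dense subspace of $L^2(V)$. Let $(v_n,B_n,e_n)_{n\geq1}$ be a sequence in $P\times\mathcal B\times\mathcal E$ that takes each value infinitely often.

Since $V$ has no isolated points, we can choose inductively pairwise disjoint open balls $W_n\subset B(v_n,1/n)$, centered at points of $V$, whose closures avoid $P$. Note that $\mu(W_n)>0$. Take smooth $a_n,b_n\geq0$ with $\ens{a_n>0}=B_n$ and $\ens{b_n>0}=W_n$, and set
$$k_P(x,v,v')=\sum_{n\geq1}c_n\,a_n(x)\,b_n(v)\,e_n(v'),$$
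with $c_n>0$ so small that the series converges uniformly together with all its derivatives. For the kernel $\epsilon k_P$ and $v\in W_n\cap V$, the equation reads
\begin{equation}\label{eq Wn}
\partial_ty+v\cdot\nabla_xy=\epsilon c_nb_n(v)\,h_n(t,x),\qquad h_n(t,x)=a_n(x)\int_Ve_n(v')\,y(t,x,v')\,d\mu(v').
\end{equation}
So each beam $W_n$ records one moment of $y$ in one ball. We show that $k_*=k_P$ has the required property for a suitable $P$.

\begin{proof}[Proof of Theorem \ref{thm can}]
Assume the contrary: for every $P$, there are $\epsilon\neq0$ and a solution $y$ with kernel $\epsilon k_P$ such that $y(0)=1$ and $y(T)=0$. We fix $P$ in the first three steps.
\begin{enumerate}[1)]
\item
Extend $y$ and $u$ by zero for $t>T$, which still gives a solution. Let $Z$ be the set of $(t,x)\in(0,+\infty)\times\Omega$ such that $y=0$ a.e. in $(t',+\infty)\times O\times V$, for some $t'\in(0,t)$ and some neighborhood $O$ of $x$. The set $Z$ is open, is stable under increasing $t$, and contains $(T,+\infty)\times\Omega$. We have $y=0$ a.e. in $Z\times V$. So, on almost every ray, $y$ is continuous and vanishes at all the points of $Z$.

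Let $v\in P$. We claim that
\begin{equation}\label{Z late}
t>\tau_-(x,v)\quad\text{for every }(t,x)\in Z.
\end{equation}
Otherwise, as $Z$ is open, there is $(t,x)\in Z$ with $t<\tau_-(x,v)$. All the rays that pass near $(t,x)$ with velocity near $v$ then start at time $0$. Take $n$ large with $v_n=v$ and $e_n=0$. By \eqref{eq Wn}, $y=1$ near $(t,x)$ for the velocities in $W_n$. This contradicts $(t,x)\in Z$.

\item
We show that $Z$ is saturated for every $v\in P$. Let $(t,x)\in\R\times\omega$ satisfy \ref{S1} and \ref{S2} for $D=Z$. By \eqref{Z late},
$$t+r_+>\tau_-(x+r_+v,v)=\tau_-(x,v)+r_+,$$
so that $t>\tau_-(x,v)$. Since $Z$ and $\U$ are open and $Z$ is stable under increasing $t$, there is $\gamma>0$ with the following property. If $t'>t-\gamma$, $|x'-x|<\gamma$ and $v'\in V\cap B(v,\gamma)$, then $t'>\tau_-(x',v')$, and \ref{S1} and \ref{S2} hold at $(t',x',v')$, with the same $r_\pm$ and the same alternative in \ref{S2}.

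Choose $B\in\mathcal B$ with $x\in B\subset B(x,\gamma)$. Take its radius $\rho$ so small that $4\rho/\vmin$ is less than $\gamma$, than $r_+$, and than $r_-$ if the latter is used. Given $e\in\mathcal E$, choose $n$ such that $(v_n,B_n,e_n)=(v,B,e)$ and $W_n\subset B(v,\gamma)$.

Consider a ray with velocity in $W_n$ that meets $(t-\gamma,+\infty)\times B$. After leaving $B$, it meets $Z$. Before entering $B$, it has either met $Z$ or started from $\Gamma_0$ at a positive time. On almost every such ray, $y$ thus vanishes both before and after the passage through $B$. By \eqref{eq Wn}, the integral of $h_n$ along the ray is zero.

The function $h_n$, extended by zero, therefore satisfies \eqref{ray zero} with $t_0=t-\gamma$ for $\mu$-a.e. velocity in $W_n$, hence for infinitely many. Lemma \ref{lem support} gives
$$\int_Ve\,y\,d\mu=0\quad\text{a.e. in }(t_1,+\infty)\times B,\qquad t_1=t-\gamma+4\rho/\vmin\in(0,t).$$
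Neither $B$ nor $t_1$ depends on $e$. Hence $y=0$ a.e. in $(t_1,+\infty)\times B\times V$, and $(t,x)\in Z$.

\item
For $x\in\omega$, let $\psi(x)=T-\inf\ens{t \;\middle|\; (t,x)\in Z}\in[0,T]$. The set $D_T(\psi)$ is contained in $Z$ and coincides with $Z$ in $\R\times\omega$. So it is also saturated for every $v\in P$. By Lemma \ref{lem sat} and \eqref{Z late}, $\psi$ belongs to
$$\mathcal A_P=\ens{\psi\in[0,T]^\omega \;\middle|\; \eqref{adm}\text{ holds and }\tau_-(x,v)+\psi(x)\leq T\text{ for all }(x,v)\in\omega\times P}.$$
Applying \eqref{Z late} on $(T,+\infty)\times\Omega$ also gives $\tau_-\leq T$ on $\Omega\times P$.

\item
We now let $P$ vary. The last inequality gives $\Topt\leq T$. Each $\mathcal A_P$ is closed for the topology of pointwise convergence, because $\psi\mapsto\psi^\pm(x,v)$ is lower semicontinuous. These sets are nonempty, and $\mathcal A_P\cap\mathcal A_{P'}=\mathcal A_{P\cup P'}$. By Tychonoff's theorem they have a common element $\psi$. It is admissible, so $L\leq\psi$, and thus $\tau_-+L\leq T$ on $\omega\times V$. We obtain $\Tunif\leq T$, a contradiction.\qedhere
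\end{enumerate}
\end{proof}

\section{Study of the uniform time}\label{sect geom}

We shall repeatedly use a special case of \eqref{adm}. If $x\in\omega$ and $(x,v)\in\U$, then
\begin{equation}\label{leg}
L(x)\geq\tau_+(x,v),\qquad L(x)\geq r+L(x+rv)\quad\text{whenever } r>0,\ x+rv\in\omega.
\end{equation}

\subsection{Proof of Theorem \ref{thm hull}}

\begin{proof}
~
\begin{enumerate}[1)]
\item
Assume that $\omega\cap C\neq\emptyset$. As $\omega$ is open, it contains a convex combination $x=\sum_i\beta_ip_i$ with $p_i\in\Gamma_0$ and $\beta_i>0$. By \eqref{hyp dir}, we can write $\beta_i(x-p_i)=r_iv_i$ with $r_i>0$ and $v_i\in V$. Then $\sum_ir_iv_i=0$ and $(x,v_i)\in\U$. For small $s>0$, the closed polygon issued from $x$ with sides $sr_iv_i$ lies in $\omega$, and \eqref{leg} applies to each side because $\U$ is open. Hence $L(x)\geq s\sum_ir_i+L(x)$, which forces $L(x)=+\infty$.

\item
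Assume now that $\delta>0$ and, after a translation, that $\Omega\subset B(0,R)$. On $\overline\Omega$, define
$$\psi(x)=\frac1{\vmin}\left(4R\log\frac{2R}{\dist(x,C)}+\frac{R^2-|x|^2}{2R}\right)\in[0,+\infty].$$
We show that its restriction to $\omega$ is admissible. Fix $(x,v)\in\omega\times V$, and let $g(r)=r+\psi(x+rv)$ for $-\tau_-(x,v)\leq r\leq\tau_+(x,v)$. For $c\in\R$, the inequality $g(r)>c$ is equivalent to
$$\dist(x+rv,C)<2R\,e^{f(r)},\qquad f(r)=\frac1{4R}\left(\vmin(r-c)+\frac{R^2-|x+rv|^2}{2R}\right).$$
We have $|f'|\leq|v|/(2R)$ and $f''=-|v|^2/(4R^2)$, so $e^f$ is concave. The left side is convex in $r$. Consequently, $\ens{g>c}$ is an interval.

Let $c<\min\ens{\psi^-(x,v),\psi^+(x,v)}$. Then $g>c$ at some $r>0$, since $g(\tau_+)\geq\tau_+$. Also $g>c$ at some $r<0$, since $g(-\tau_-)=+\infty$ when $(x,v)\in\U$. Therefore $\psi(x)=g(0)>c$, which proves \eqref{adm}.

It follows that $L\leq\psi$. The stated bound then comes from $\tau_-(x,v)\leq(R+|x|)/\vmin$ and $R+|x|+(R^2-|x|^2)/(2R)\leq2R$.\qedhere
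\end{enumerate}
\end{proof}

\subsection{Verification of the examples}\label{sect examples}

\begin{proof}[Proof of \ref{ex 1}]
Here $\U=\ens{v>0}$. Let $\psi(x)=(1-x)/\lambda_2$. By \eqref{leg}, $L\geq\psi$. On the other hand, $\psi^+(x,v)\leq\psi(x)$ for $v>0$ and $\psi^-(x,v)\leq\psi(x)$ for $v<0$. So $\psi$ is admissible and $L=\psi$. It remains to insert $\max_v\tau_-(x,v)=\max\ens{x/\lambda_2,(1-x)/(-\lambda_1)}$ in \eqref{def Tunif}.
\end{proof}

\begin{proof}[Proof of \ref{ex 2}]
We work in the plane of the coordinates $(x_1,x_d)$. Let $\delta<s\leq1/8$. The line from $(\mp1/2,s)$ to $(\pm1/2,4s)$ crosses $\ens{x_d=0}$ at $x_1=\mp5/6$, so it has entered $\Omega$ through $\Gamma_0$. By \eqref{leg}, $L(\mp1/2,s)\geq1+L(\pm1/2,4s)$. By iteration, $L(1/2,s)\geq\lfloor\log_4(1/(2s))\rfloor$ for $\delta<s\leq1/2$. We conclude by letting $s\to\delta$.
\end{proof}

\begin{proof}[Proof of \ref{ex 3}]
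The directions $(x_0-p)/|x_0-p|$, $p\in C$, form a closed arc $\Lambda$ of length less than $\pi$. Let $\Lambda'=\ens{v\in\Sph^1 \;\middle|\; \xi\cdot v\geq1}$ be an arc containing $\Lambda$ in its interior, let $a>\max_{\Lambda'}\tau_+(x_0,\cdot)$, and put $\psi(x)=a-\xi\cdot(x-x_0)$. For small $\epsilon$ and $x\in\omega$, we have $\psi(x)\geq0$, and $(x,v)\in\U$ implies $v\in\Lambda'$. Moreover $\psi^+(x,v)\leq\psi(x)$ for $v\in\Lambda'$, and $\psi^-(x,v)\leq\psi(x)$ for $v\notin\Lambda'$. So $L\leq\psi$. Letting $\epsilon\to0$, and then shrinking $\Lambda'$ and $a$, gives the upper bound.

For the lower bound, it suffices to show that $L(x_0)\geq\tau_+(x_0,w)$ when $w=(x_0-p)/|x_0-p|$ and $p$ is a convex combination of points of $\Gamma_0$. Then $w=\sum_i\alpha_iv_i$ with $\alpha_i>0$ and $(x_0,v_i)\in\U$. If all the $v_i$ equal $w$, we use \eqref{leg}. Otherwise $\sum_i\alpha_i>1$. For small $r>0$, we apply \eqref{leg} along the broken line from $x_0-rw$ to $x_0$ with sides $r\alpha_iv_i$. Since $L(x_0)$ is finite, we get
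$$L^-(x_0,w)\geq L(x_0-rw)-r\geq L(x_0)+r\Big(\sum_i\alpha_i-1\Big)>L(x_0).$$
Thus \eqref{adm} forces $L(x_0)\geq L^+(x_0,w)\geq\tau_+(x_0,w)$.
\end{proof}

\section{Proof of the main result}\label{sect proof main}

\subsection{The necessary condition}

We pass from the single kernel $k_*$ to a generic one by hiding $k_*$ in a small, rapidly oscillating perturbation of an arbitrary kernel.

\begin{proof}[Proof of Theorem \ref{main thm} \ref{item NC}]
Let $0<T<\Tunif$ and $N\geq1$. Let $\mathcal N_{T,N}$ be the set of $k\in L^\infty(\omega\times V\times V)$ for which, with $\sigma=0$, every $y^0$ can be steered to zero in time $T$ with $\norm{u}_{U_T}\leq N\norm{y^0}_H$. By \cite{Dou66}, null controllability in time $T$ implies $k\in\mathcal N_{T,N}$ for some integer $N$.
\begin{enumerate}[1)]
\item\label{step limit}
Let $k_n$ be a bounded sequence of possibly complex kernels such that $K_n^*\to K^*$ strongly on $H$. Assume that controls $u_n$, bounded in $U_T$, steer a fixed $y^0$ to zero in time $T$ for the kernels $k_n$. The solutions $y_n$ are bounded in $L^2(Q_T)$. Along a subsequence, $u_n\rightharpoonup u$ and $y_n\rightharpoonup y$. The strong convergence of the adjoints gives $K_ny_n\rightharpoonup Ky$ in $L^2(Q_T)$. We can thus pass to the weak limit in \eqref{free}, including in the value at time $T$. So $u$ steers $y^0$ to zero in time $T$ for the kernel $k$, and $\norm{u}\leq\limsup_n\norm{u_n}$.

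If $k_n\to k$ boundedly and a.e., then $K_n^*\to K^*$ strongly, by dominated convergence. Hence $\mathcal N_{T,N}$ is stable under bounded a.e. convergence.

\item
We show that $\mathcal N_{T,N}$ has empty interior in $L^\infty$. Suppose that $k_0$ is an interior point, and let $k_*$ be given by Theorem \ref{thm can}. Put
$$\theta(x,v)=\frac{x\cdot v}{|v|^2},\qquad \Theta(x,v,v')=\theta(x,v)-\theta(x,v'),\qquad k_n=k_0+2\epsilon k_*\cos(n\Theta)\quad(n\geq1),$$
where $\epsilon>0$ is so small that all the $k_n$ lie in $\mathcal N_{T,N}$. Let $y_n$ be solutions for the kernels $k_n$ that go from $e^{in\theta}$ to zero in time $T$ with bounded controls. The function $\theta-t$ is constant along rays. Hence $e^{-in(\theta-t)}y_n$ goes from $1$ to zero, with controls of the same norm, for the kernel
$$e^{-in\Theta}k_n=\epsilon k_*+k_0\,e^{-in\Theta}+\epsilon k_*\,e^{-2in\Theta}.$$

Let $g$ be a real bounded kernel, let $G_n$ be the operator with kernel $ge^{-in\Theta}$, and let $z\in H$. Then $\norm{G_n^*z}^2$ is the integral over $(v,w,v')\in V^3$ of
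$$\int_\Omega g(x,v,v')\,g(x,w,v')\,z(x,v)\,\overline{z(x,w)}\,\exp\left(in\,x\cdot\Big(\frac v{|v|^2}-\frac w{|w|^2}\Big)\right)dx.$$
For $v\neq w$ this tends to zero, by the Riemann--Lebesgue lemma. It is dominated by $\norm{g}_\infty^2\norm{z(\cdot,v)}\norm{z(\cdot,w)}$, and $\mu$ has no atoms. So $G_n^*\to0$ strongly.

By step \ref{step limit}, the state $1$ can then be steered to zero in time $T$ for the kernel $\epsilon k_*$. This contradicts Theorem \ref{thm can}.

\item
Now let $\sigma$ be arbitrary, and let $\mathcal N^\sigma_{T,N}$ be the preimage of $\mathcal N_{T,N}$ under the map $k\mapsto\tilde k$ of \eqref{gauge}. This map is an isomorphism of $L^\infty$ and preserves bounded a.e. convergence. So $\mathcal N^\sigma_{T,N}$ is also stable under this convergence and has empty interior in $L^\infty$.

In particular, $\mathcal N^\sigma_{T,N}\cap\mathcal K$ is closed in $\mathcal K$. By Lusin's theorem, every $g\in L^\infty$ is the a.e. limit of functions of $C^0_c(\omega\times V\times V)$ bounded by $\norm{g}_\infty$. If $\mathcal N^\sigma_{T,N}$ contained a ball of $\mathcal K$, it would therefore contain a ball of $L^\infty$. Thus $\mathcal N^\sigma_{T,N}\cap\mathcal K$ is nowhere dense in $\mathcal K$.

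By Baire's theorem, the complement in $\mathcal K$ of the union of these sets, over rational $T<\Tunif$ and integers $N$, is a dense $G_\delta$. It has the required property, since null controllability in some time implies it in all larger times.\qedhere
\end{enumerate}
\end{proof}

\subsection{The sufficient condition}

Section \ref{sect can} suggests looking for solutions that vanish on the whole set $D_T(L)$, and not only at the final time. This stronger requirement leads to a Fredholm equation.

\begin{lemma}\label{lem codim}
Assume that $T=\Tunif<+\infty$. For every kernel $k$, there is a closed subspace of finite codimension of $H$ whose elements can all be steered to zero in time $T$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem sat}, $D=D_T(L)$ is open and saturated for every $v\in V$. Let
$$\mathcal H=L^2\Big(\big(((0,T)\times\omega)\setminus D\big)\times V\Big),$$
whose elements we extend by zero.
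\begin{enumerate}[1)]
\item
For $t>0$ and $(p,v)\in\Sigma_-$, let $r_D(t,p,v)$ be the infimum of the $r>0$ such that $(t+r,p+rv)\in D$. If there is no such $r$, let $r_D=\tau_+(p,v)$. This function is measurable because $D$ is open. To $h\in\mathcal H$ we associate the control
$$u_h(t,p,v)=-\int_0^{r_D(t,p,v)}h(t+r,p+rv,v)\,dr.$$
It is linear in $h$ and vanishes for $t>T$. By \eqref{fubini}, $\norm{u_h}^2_{U_T}\leq T\norm{h}^2$.

\item
Let $y^0\in H$, and let $y$ solve \eqref{free} with data $(y^0,u_h,h)$. We claim that $y=0$ a.e. on the part of $D\times V$ where $t>0$. There are three kinds of rays.
\begin{itemize}
\item On a ray starting at time $0$, every point satisfies $t\leq\tau_-(x,v)$. By \eqref{def Tunif}, we have $t\leq T$, and also $t+L(x)\leq T$ if $x\in\omega$. So the ray does not meet $D$.

\item On a ray starting from $\Gamma_0$, the solution is initially zero. If a point of the ray lies in $D$, then by saturation so do all the earlier points located in $\omega$. Thus $h$ vanishes up to this point, and so does $y$.

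\item On a ray starting from $(t,p)$ with $p\in\Gamma$, we have
$$y(t+r,p+rv,v)=\int_{r_D}^rh(t+s,p+sv,v)\,ds.$$
Suppose that $(t+r,p+rv)\in D$. Then $r\geq r_D$, and each point with parameter $s\in(r_D,r)$ lies between two points of $D$. By saturation, it is either in $D$ or located outside $\omega$. So the integrand is zero.
\end{itemize}
The claim follows. It implies that $y(T)=0$ and $Ky\in\mathcal H$.

\item
We can therefore write $Ky=Fy^0+Gh$, with bounded operators $F:H\to\mathcal H$ and $G:\mathcal H\to\mathcal H$. The function $y$ solves \eqref{syst} as soon as $h=Ky$, that is,
$$(\mathrm{Id}-G)h=Fy^0.$$
By Lemma \ref{lem compact}, $G$ is compact. So $\Ran(\mathrm{Id}-G)$ is closed and of finite codimension in $\mathcal H$, and its preimage under $F$ is the required subspace.\qedhere
\end{enumerate}
\end{proof}

To remove the remaining finite-dimensional obstruction, write the solution as $y(t)=S(t)y^0+\Phi_tu$. Here $S$ is the $C_0$-semigroup generated by $A=-v\cdot\nabla_x+K$ with zero inflow. The next lemma is a special case of the compactness--uniqueness theorem of Olive \cite[Theorem 2.1]{Oli26}; earlier arguments of this kind are in \cite{DO18,CN21,HO22}. We include a short proof.

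\begin{lemma}\label{lem CU}
Assume that all the states of a closed subspace of finite codimension can be steered to zero in time $T_0$, and that the system is not null controllable in some time $T>T_0$. Then there are $\lambda\in\mathbb C$, $t>0$ and a nonzero $z\in\ker(\lambda-A^*)$ such that $\Phi_t^*z=0$.
\end{lemma}

\begin{proof}
Let $X_s$ be the space of states that can be steered to zero in time $s$. It increases with $s$. For $s\geq T_0$, it is closed and of finite codimension. So it equals a fixed space $X\neq H$ for all $s$ in some interval $[s_0,s_0+t_0]\subset[T_0,T]$ with $t_0>0$. For $0<t\leq t_0$, we have
$$X=X_{s_0+t}=S(t)^{-1}\big(X_{s_0}+\Ran\Phi_t\big)=S(t)^{-1}\big(X+\Ran\Phi_t\big).$$
Since $S(t)\to\mathrm{Id}$ strongly and $X^\perp$ has finite dimension, $S(t)H+X=H$ for small $t$. Then $S(t)$ induces a bijection from $H/X$ onto $H/(X+\Ran\Phi_t)$. Comparing dimensions gives $\Ran\Phi_t\subset X$, and hence $S(t)X\subset X$, for all small $t$. Thus $X^\perp$ is a nonzero finite-dimensional space, invariant under $S^*$, on which $\Phi_t^*=0$ for small $t$. It contains an eigenvector of $A^*$.
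\end{proof}

\begin{proof}[Proof of Theorem \ref{main thm} \ref{item SC}]
By \eqref{gauge}, we may take $\sigma=0$. Suppose that null controllability fails in some time $T>\Tunif$. Then $\Tunif$ is finite, so $\omega\cap C=\emptyset$ by Theorem \ref{thm hull}. Let $z\neq0$ and $\lambda$ be given by Lemmas \ref{lem codim} and \ref{lem CU}.
\begin{enumerate}[1)]
\item
We have $A^*=v\cdot\nabla_x+K^*$, with zero outflow. Integration by parts along the rays gives $(\Phi_t^*z)(s)=e^{\lambda(t-s)}\mathbf 1_\Gamma\,z|_{\Sigma_-}$, so $z$ also vanishes on the controlled part of $\Sigma_-$. Let $q=K^*z$, extended by zero outside $\Omega$. Integrating $v\cdot\nabla_xz-\lambda z=-q$ from either end of a chord gives
\begin{align}
z(x,v)&=\int_0^{+\infty}e^{-\lambda r}q(x+rv,v)\,dr &&\text{for a.e. }(x,v)\in\Omega\times V,\label{z fwd}\\
z(x,v)&=-\int_0^{+\infty}e^{\lambda r}q(x-rv,v)\,dr &&\text{for a.e. }(x,v)\in(\Omega\times V)\setminus\U.\label{z bwd}
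\end{align}
By \eqref{z fwd}, $q\neq0$. Let $Y\subset\overline\Omega$ be the essential support of $x\mapsto\norm{q(x,\cdot)}_{L^2(V)}$. Since $q$ vanishes outside $\omega$, it vanishes on $C$, so $Y\not\subset C$. Some closed ball contains the compact convex set $C$ and misses a point of $Y$. If $a$ is its center, then
$$\rho_0:=\max_{x\in Y}|x-a|>|p-a|\quad\text{for all }p\in C.$$
(If $C=\emptyset$, any $a$ will do.)

\item
We now peel off an outer layer of $Y$. Let $0<\rho<\rho_0$ be such that $C\subset\overline B(a,\rho)$, and put
$$O=\ens{x\in\Omega \;\middle|\; \rho<|x-a|\leq\rho_0},\qquad r_0=\frac{\sqrt{\rho_0^2-\rho^2}}{\vmin}.$$
Let $x\in O$. If $v\cdot(x-a)\geq0$, then $|x+rv-a|^2>\rho^2+r^2\vmin^2$ for $r\geq0$, and we use \eqref{z fwd}. If $v\cdot(x-a)<0$, the same inequality holds for $x-rv$. The backward half-line then avoids $C\supset\Gamma_0$, so $(x,v)\notin\U$ and we can use \eqref{z bwd}. In both cases,
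$$|z(x,v)|\leq e^{|\lambda|r_0}\int_{-r_0}^{r_0}|\mathbf 1_Oq|(x+rv,v)\,dr\quad\text{for a.e. }(x,v)\in O\times V.$$
Since $K^*$ is local in $x$, Minkowski's inequality yields
$$\norm{q}_{L^2(O\times V)}\leq\norm{k}_\infty\norm{z}_{L^2(O\times V)}\leq2r_0\,e^{|\lambda|r_0}\norm{k}_\infty\norm{q}_{L^2(O\times V)}.$$
For $\rho$ close to $\rho_0$, the constant is less than $1$. Then $q=0$ a.e. for $|x-a|>\rho$, which contradicts the definition of $\rho_0$.\qedhere
\end{enumerate}
\end{proof}

\section{Extensions and open problems}\label{sect ext}

At the critical time $T=\Tunif<+\infty$, Lemma \ref{lem codim} shows that the null controllable states form a closed subspace of finite codimension. We do not know whether this subspace is always $H$. Nor do we know whether a time-independent feedback can achieve the settling times $T>\Tunif$. Both questions have positive answers for the $2\times2$ systems of \cite{HO21}.

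The kernels of Section \ref{sect can} depend strongly on the velocities. Within a restricted class, such as isotropic kernels $k=k(x)$, Theorem \ref{main thm} \ref{item SC} still applies, but our proof of the lower bound does not. In particular, the present results do not decide whether the one-speed equation with constant isotropic scattering in a ball is null controllable from a proper part of the sphere.

Definition \ref{def L} also makes sense for a finite set $V$, that is, for first-order hyperbolic systems in several space dimensions. Lemmas \ref{lem compact} and \ref{lem support} are then unavailable, and it would be interesting to know whether \eqref{def Tunif} remains the sharp uniform time. Nonconvex domains and reflecting boundaries are open as well.

\end{document}
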